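# Asymptotic Limits of One-Round Cooperative Gradient Coding with Arbitrary Encoders: Exact Sums with Offline Clients and Lossy Sums over Few Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative gradient coding, $M$ clients exchange gradients once over links that fail independently. Each client then sends one message, knowing only what it has heard, and a server must obtain the sum from $N$ of these messages. This work derives limits that hold for arbitrary, possibly nonlinear, encoders, for long gradients and $M\to\infty$.

First, let the links leaving client $k$ fail with probability $p_k\in[\alpha,1-\alpha]$, let $\log M\ll N\le\alpha M/2$, and require tolerance of up to $f$ offline clients, where $1\le f=o(\sqrt M)$. The minimum total uplink load for exact aggregation over a finite field is then $(1+o(1))\sum_kp_k$ gradients. For Gaussian gradients in the same network, the total rate needed for relative mean squared error $D$, with $1/N\ll D\ll1$, is $\Theta(1/D)$. Its constant is determined within a factor $1/(1-\max_kp_k)$.

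Second, let $N$ be fixed, let all sharing links fail with the same probability $p\in(0,1)$, and let the gradient entries be i.i.d. sub-Gaussian. Even with no offline client, the distortion–rate function converges to that of the quadratic Gaussian CEO problem with noise variance $p/(1-p)$. No scheme of rate $o(\sqrt M)$ asymptotically beats the error floor $p/(p+N(1-p))$, although only a fraction $p^N$ of the gradients goes unheard.

## I. Introduction

Gradient coding (GC) protects distributed training against stragglers by sending redundant partial sums to a parameter server (PS) [2]. When the data placement is known in advance, the best communication cost of linear GC is understood [3], [4]. Approximate versions remain an active subject [5], [6].

Federated learning does not allow datasets to be replicated, so redundancy has to come from sharing gradients. Collaborative relaying [7] forwards weighted sums of whatever a client has heard. Cooperative gradient coding (CoGC), proposed by Weng, Ren, Xiao and Skoglund [1], aims at the exact sum. Its standard decoder discards every partial sum affected by an outage. Its complementary decoder, GC$^+$, reuses these partial sums by solving for individual gradients, which takes $M$ equations when all of them are wanted. This raises a basic question: how much uplink communication does the sum really need, exactly or approximately?

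The difficulty is that the placement is now drawn by the channel, and each client sees only its own part of it. Work on coded gradient aggregation avoids this difficulty by revealing the erasure pattern to the relays [8]–[10], or by letting the relays exchange further messages [11]. We know of no tight converse for arbitrary encoders when neither is possible.

The closest source coding model is the Gaussian CEO problem [12]–[14], which has also been used to model gradient noise [15]. Its converse does not apply here. It requires observations that are conditionally independent given the target, whereas two clients in CoGC hold many identical gradients. In related problems, lattice codes [16] and codes that exploit common components [17] outperform quantization and binning.

### A. Contributions

All converses below allow nonlinear encoders, shared randomness and any gradient dimension.

**(C1)** We determine the asymptotically optimal load for exact aggregation with sender-dependent outages and a few offline clients, in the range of $N$ given in the abstract. The total load equals the expected number of failed links into one client (Theorem 1).

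**(C2)** For Gaussian gradients in the same network, the total rate is inversely proportional to the error $D$ when $1/N\ll D\ll1$. The constants in the two bounds agree as the outage probabilities become small (Theorem 2).

**(C3)** For a fixed number of scheduled uplinks, i.i.d. sub-Gaussian entries, and link-dependent outage probabilities bounded away from zero, we find the error floor of all schemes of rate $o(\sqrt M)$. One weighted sum per client attains it (Theorem 3).

**(C4)** For fixed $N$, a common outage probability and any such law of the entries, we find the whole limiting distortion–rate function (Theorem 4). Neither (C3) nor (C4) needs offline clients.

The converses rest on one observation. An encoder does not know the other clients' links, so the same message must work in many different networks. A small pool of messages therefore has to answer many questions at once.

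This type of counting is familiar from simultaneous-message complexity [18]. Subtracting aggregates to expose one client is a known attack on secure aggregation [19]. Our use of Han's inequality follows multilevel diversity coding [20], and the second-moment step in Theorem 4 is in the spirit of [21].

### B. Paper Organization

Section II gives the model, and Section III describes two schemes. Section IV treats networks with offline clients, and Section V treats networks with few uplinks. Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Preliminaries

### A. Communication Model

Client $k\in[M]$ holds a gradient $g_k$ of dimension $d$ and sends it to all other clients. The link from $k$ to $m$ works if $\tau_{mk}=1$. The variables $\tau_{mk}\sim\mathrm{Ber}(q_{mk})$ are independent, with $q_{mk}=1-p_{mk}$ and $p_{mm}=0$.

The clients in a set $\mathcal O$ are *offline* and send nothing. An online client $m$ therefore hears the set $\mathcal S_m=\{k\notin\mathcal O:\tau_{mk}=1\}$. It cannot distinguish an offline client from an outage. It sends
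$$Y_m=\varphi_m\big(\mathcal S_m,(g_k)_{k\in\mathcal S_m},\omega\big),$$
where $\varphi_m$ is arbitrary and $\omega$ is shared randomness. Gradients, links and $\omega$ are mutually independent. Since a working link delivers all of $g_k$, the converses also cover any precoding on the sharing links.

The PS receives the messages of a set $\mathcal J$ of $N$ online clients. It knows $\mathcal O$, $\mathcal J$, $\omega$ and $(\mathcal S_m)_{m\in\mathcal J}$. Describing $\mathcal S_m$ takes $M$ bits, which is negligible for large $d$.

Unless stated otherwise, a scheme must meet its guarantee for every fixed pair $(\mathcal O,\mathcal J)$ with $|\mathcal O|\le f$. Achievability statements are for all sufficiently large $d$, given $M$. Logarithms are natural.

### B. Aggregation Tasks

*1) Exact aggregation.* The gradients are independent and uniform on $\mathbb F^d$, for a finite field $\mathbb F$. Each message takes at most $|\mathbb F|^{Rd}$ values. The PS must output $\sum_{k\notin\mathcal O}g_k$ with error probability at most $\varepsilon$. The *total load* is $NR$.

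*2) Lossy aggregation.* The gradients are real, and each message takes at most $e^{Rd}$ values. For random vectors, write $\langle A,B\rangle=\mathbb E[A^\top B]/d$ and $\|A\|^2=\langle A,A\rangle$. The PS must output $\hat Z$ with
$$\|\hat Z-Z\|^2\le D,\qquad Z=M^{-1/2}\sum_{k\notin\mathcal O}g_k .$$

Each result states which of the following assumptions it uses.

**Assumption 1 (Gradient Statistics).** All gradient entries are i.i.d. copies of a fixed real variable $X$ with mean $0$, variance $1$, and $\mathbb Ee^{tX}\le e^{\kappa^2t^2/2}$ for all real $t$.

**Assumption 2 (Sender-Dependent Outages).** For a fixed $\alpha>0$ and all $m\ne k$, we have $p_{mk}=p_k\in[\alpha,1-\alpha]$. We write
$$q_k=1-p_k,\qquad \bar p=\frac1M\sum_kp_k,\qquad\sigma^2=\frac1M\sum_k\frac{p_k}{q_k}.$$

**Assumption 3 (Number of Uplinks).** Either $N\le\alpha M/2$, or $N<M$ and all $p_k$ equal $1/K$ for an integer $K$.

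### C. Known Results Used

*1) Han's inequality* [22]. Given finitely many discrete variables, the average entropy of a subset of size $n$, divided by $n$, is nonincreasing in $n$. The same holds for conditional entropies.

*2) Information bounds* [22]. Mutual information is lower semicontinuous under weak convergence of the joint law. Under Assumption 1, the Donsker–Varadhan formula gives, for every discrete $Y$,
$$\sum_k\|\mathbb E[g_k\mid Y]\|^2\le2\kappa^2H(Y)/d.\tag{1}$$

*3) The Berger–Tung bound* [23]. Let $(Z,(V_m)_{m\in\mathcal J})$ be a memoryless source with finite variances. Let $U_m$ be $V_m$ plus independent Gaussian noise. Suppose that, for one coordinate,
$$|\mathcal I|R>I(V_{\mathcal I};U_{\mathcal I}\mid U_{\mathcal J\setminus\mathcal I})\quad\text{for all nonempty }\mathcal I\subseteq\mathcal J.\tag{2}$$
Then separate encoders of rate $R$ attain, as $d\to\infty$, the error of any fixed linear estimate of $Z$ from $U_{\mathcal J}$. Each random encoder depends only on its own marginal law. The same encoders therefore serve any finite family of decoders that satisfy (2), as in [24].

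## III. The Proposed Schemes

### A. Grouped Sums for Exact Aggregation

This scheme adapts fractional repetition [2]. A client that misses exactly one member of a group acts as if that member were offline. Fix a group size $\ell$ and $\eta\in(0,1/2)$.

- **Grouping:** The randomness $\omega$ selects a uniformly random partition of $[M]$ into groups of size $\ell$. One group may be smaller.
- **Coding:** For a nonempty subset $S$ of a group, put $q_S=\prod_{k\in S}q_k$ and $r_S=\lfloor(1-\eta)Nq_S\rfloor$. Encode $\sum_{k\in S}g_k$ with a Reed–Solomon code of length $M$ and dimension $r_S$ over an extension field. Each code symbol consists of $\lceil d/r_S\rceil$ elements of $\mathbb F$.
- **Transmission:** For each group $G\not\ni m$, client $m$ forms $S=\mathcal S_m\cap G$. If $S\ne\emptyset$ and $|G\setminus S|\le1$, it appends the $m$-th code symbol for $S$ to its message.
- **Aggregation at the PS:** For each $G$, the PS decodes the sum over $G\setminus\mathcal O$ from the clients that heard exactly this subset. It then adds the results.

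A message that exceeds the rate is truncated, and this counts as an error.

**Lemma 1 (Load of Grouped Sums).** *Let Assumption 2 hold and $N/\log M\to\infty$.*

*(a) If $f=o(\sqrt M)$, the scheme has vanishing error probability at total load $(\bar p+1/\ell)M/(1-\eta)+o(M)$.*

*(b) For arbitrary $f$, a variant has vanishing error probability at total load $e\bar pM/(1-\eta)+o(M)$.*

*Proof.* (a) Two offline clients share a group with probability at most $f^2\ell/M=o(1)$. Fix a partition in which this does not happen.

For a group $G$ with $S=G\setminus\mathcal O\neq\emptyset$, at least $N-\ell$ clients of $\mathcal J$ lie outside $G$. Each hears $S$ independently with probability $q_S\ge\alpha^\ell$. Fewer than $r_S$ do so with probability $e^{-\Omega(N)}$. A union bound shows that all groups are decoded with probability $1-o(1)$.

Consider the contribution of one group to $N$ times the load of one client. It is at most $3\alpha^{-\ell}$ for large $N$ and $d$. If $G$ has no offline member, its mean is at most
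$$(1+o(1))\sum_{S:\,|G\setminus S|\le1}\frac{Nq_S}{r_S}\prod_{k\in G\setminus S}p_k=\frac{1+o(1)}{1-\eta}\Big(1+\sum_{k\in G}p_k\Big).$$
The groups with offline members contribute $O(f)$ in total. The contributions are independent, so their sum exceeds its mean by $M^{2/3}$ with probability $e^{-\Omega(M^{1/3})}$. A union bound over $\mathcal J$ finishes the proof.

(b) Put clients with the same value of $\ell=\lceil1/p_k\rceil$ into groups of that size. This leaves $O(1)$ smaller groups. Send a symbol for every nonempty $S$. Decoding now works for any $\mathcal O$.

Up to the factor $(1+o(1))/(1-\eta)$, a full group has mean contribution at most $\prod_{k\in G}(1+p_k)\le(1+p)^\ell$, where $p$ is the average of $p_k$ over $G$. Here $\ell p\in[1,1+p]$. The function $x\mapsto(1+p)^{x/p}/x$ is log-convex and equals $(1+p)^{1/p}\le e$ at both ends of this interval. Hence $(1+p)^\ell\le e\sum_{k\in G}p_k$. The rest is as in (a). ∎

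### B. Weighted Sums for Lossy Aggregation

Client $m$ computes
$$V_m=M^{-1/2}\sum_{k\in\mathcal S_m}\frac{g_k}{q_{mk}}.$$
It quantizes $V_m$ using a Gaussian test channel of noise variance $\nu$ and sends a bin index.

**Lemma 2 (Rate of Weighted Sums).** *Let Assumptions 1 and 2 hold, let $\nu>0$, and put $\beta=\sigma^2+\nu$. For arbitrary $f$, distortion $\beta/(\beta+N)+o(1/M)$ is achievable whenever*
$$NR>\frac N2\log\frac\beta\nu+\frac12\log\Big(1+\frac N\beta\Big)+\frac{2N}{\nu M^{1/3}}.\tag{3}$$

*Proof.* See Appendix A. ∎

## IV. Performance Limits with Offline Clients

### A. Exact and Lossy Aggregation

**Theorem 1 (Optimal Exact Load).** *Let Assumptions 2 and 3 hold, with $M\to\infty$ and $N/\log M\to\infty$.*

*(a) If $f\ge1$, every sequence of schemes with $\varepsilon\to0$ satisfies*
$$NR\ge(1-o(1))\sum_{k=1}^Mp_k .$$

*(b) If $f=o(\sqrt M)$, total load $(1+o(1))\sum_kp_k$ is achievable with $\varepsilon\to0$.*

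*(c) For arbitrary $f$, total load $(e+o(1))\sum_kp_k$ is achievable with $\varepsilon\to0$.*

**Remark 1 (Comparison with Full Recovery).** Decoding all gradients, as in the full recovery mode of GC$^+$, needs total load $M$. For $1\le f=o(\sqrt M)$, the sum needs only the fraction $\bar p$ of this, and no nonlinear code does better.

**Remark 2 (Role of the Offline Client).** Part (a) is false for $f=0$. In that case it suffices to transmit complete groups, and the proof of Lemma 1 gives load $o(M)$.

**Theorem 2 (Inverse Law for the Error).** *Let Assumptions 2 and 3 hold, let the gradient entries be i.i.d. standard Gaussian, and let $f\ge1$. If $D\to0$ and $ND\to\infty$, the minimum total rate satisfies*
$$(1-o(1))\frac{\bar p}{2D}\le NR\le(1+o(1))\frac{\sigma^2}{2D}.$$

The ratio $\sigma^2/\bar p$ is at most $1/(1-\max_kp_k)$. For a common outage probability of $0.1$, it is $10/9$.

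### B. Information Contained in a Pool of Messages

A *pool* $\mathbf Y$ is a finite collection of messages computed from the same gradients and the same $\omega$, with nobody offline. A client may appear several times, with different states of its incoming links. The link states and any randomness used to form the pool are independent of the gradients and of $\omega$. Let $\Omega$ consist of these states, this randomness, $\omega$, and the sum $\sum_kg_k$.

We say that the pool *covers $k$ up to $\zeta$* if there is a selection rule with the following properties.

1. The rule inspects only the composition of the pool and the links leaving $k$.
2. With probability at least $1-\zeta$, it picks messages of $N$ distinct clients that all missed $k$.
3. Given what it inspected, the other incoming links of the picked messages are independent and have their usual probabilities.

**Lemma 3 (Differencing).** *Let $f\ge1$ and $k<M$, and let $\mathbf Y$ cover $k$ up to $\zeta$. Put $I_k=I(g_k;\mathbf Y\mid g_1,\dots,g_{k-1},\Omega)$.*

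*(a) For exact aggregation with $\varepsilon+\zeta\le1/2$, and with $h_2$ the binary entropy,*
$$I_k\ge(1-\varepsilon-\zeta)\,d\log|\mathbb F|-h_2(\varepsilon+\zeta).$$

*(b) For lossy aggregation of standard Gaussian gradients,*
$$\frac{I_k}d\ge\frac{1-\zeta}{2(1+MD)}-\frac1{2(M-k)}.$$

*Proof.* Condition on what the rule inspected, and suppose that it succeeds. The gradients, $\omega$, the picked messages and their heard sets have the same joint law as in a network with $\mathcal O=\{k\}$. Run the decoder for that network and subtract its output from the full sum, which is part of $\Omega$.

In case (a), this returns $g_k$ with total error probability at most $\varepsilon+\zeta$. Since $k<M$, the vector $g_k$ is uniform given $g_1,\dots,g_{k-1}$ and $\Omega$. Fano's inequality gives the claim.

In case (b), first scale the decoder's output by $\sqrt M$. The difference is $g_k+E$, where $E$ is independent of $g_k$ and $\|E\|^2\le MD$. Dividing it by $1+MD$ estimates $g_k$ with error at most $1-1/(1+MD)$. When the rule fails, use the estimate $0$. The overall error is at most $1-(1-\zeta)/(1+MD)$.

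Given only $g_1,\dots,g_{k-1}$ and $\Omega$, the entries of $g_k$ are independent Gaussians of variance $(M-k)/(M-k+1)$. The Gaussian maximum entropy bound and $\log(1+x)\le x$ give the claim. ∎

### C. Proofs of Theorems 1 and 2

*Achievability.* Parts (b) and (c) of Theorem 1 follow from Lemma 1 by letting $\eta\to0$ slowly, and in (b) also $\ell\to\infty$ slowly. For Theorem 2, apply Lemma 2 with $\beta=(1-o(1))ND$. The first term of (3) is $(1+o(1))\sigma^2/(2D)$, and the other two are $o(1/D)$.

*Converses.* Let $L$ be the logarithm of the message alphabet size. We first show that, for any fixed $\eta\in(0,1/2)$,
$$NL\ge\frac{1-o(1)}{1+\eta}\sum_{k<M}p_kI_k,\tag{4}$$
where each $I_k$ belongs to a pool that covers $k$ up to $\zeta=o(1)$, uniformly in $k$.

*Case 1: $N\le\alpha M/2$.* Label the clients so that $p_1\ge\dots\ge p_M$. Draw one network with nobody offline, and list its $M$ messages in a uniformly random order, which is included in $\Omega$. Let $\mathbf Y^n$ be the first $n$ messages, and put
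$$n_k=\lceil(1+\eta)N/p_k\rceil+1.$$
These numbers are nondecreasing and are at most $M$ for large $M$. By the Chernoff bound, $\mathbf Y^{n_k}$ contains $N$ messages that missed $k$, except with probability $e^{-\Omega(N)}$. Thus it covers $k$.

Define $F_k(n)=H(\mathbf Y^n\mid g_1,\dots,g_k,\Omega)/n$. By Han's inequality,
$$F_{k-1}(n_k)=F_k(n_k)+\frac{I_k}{n_k}\ge F_k(n_{k+1})+\frac{I_k}{n_k}.$$
Summing over $k<M$ gives $L\ge F_0(n_1)\ge\sum_{k<M}I_k/n_k$, which implies (4).

*Case 2: $N<M$ and $p_k=1/K$.* Make $K$ copies of each of the clients $1,\dots,N+1$. For each such client $m$ and each $k\ne m$, independently choose one copy uniformly at random to miss $k$. The other copies hear $k$.

For each $k$, pick $N$ of these clients other than $k$, and take their copies that missed $k$. This shows that the pool covers every $k$ with $\zeta=0$. The chain rule gives $K(N+1)L\ge\sum_{k<M}I_k$, which again implies (4).

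For Theorem 1(a), insert Lemma 3(a) into (4) and let $\eta\to0$.

For Theorem 2, note that $MD\to\infty$ and $D\to0$. Lemma 3(b) therefore gives $I_k\ge(1-o(1))d/(2MD)$ for all $k\le(1-\eta)M$. The remaining $I_k$ are nonnegative. Insert these bounds into (4) and let $\eta\to0$. ∎

## V. Performance Limits with Few Uplinks

The converses in this section use only $\mathcal O=\emptyset$ and a single set $\mathcal J$, which the encoders may know. Independent link outages are the only impairment.

### A. The Error Floor in Heterogeneous Networks

Allow arbitrary $p_{mk}$. Let $\mathcal K$ be the set of clients $k$ with $p_{mk}>0$ for all $m\in\mathcal J$, and assume that it is nonempty. For $k\in\mathcal K$, define
$$c_k=\Big(1+\sum_{m\in\mathcal J}\frac{q_{mk}}{p_{mk}}\Big)^{-1},\qquad w_{mk}=\frac{\tau_{mk}-q_{mk}}{p_{mk}}.$$
The $w_{mk}$ are independent and centered, with variances $q_{mk}/p_{mk}$. Put
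$$D_\infty=\frac1M\sum_{k\in\mathcal K}c_k,\qquad\pi_0=\min_{k\in\mathcal K}\prod_{m\in\mathcal J}p_{mk}.$$

Consider the following linear scheme, of the type used in collaborative relaying [7]. Client $m$ gives weight $c_k/p_{mk}\in[0,1]$ to each $k\in\mathcal K$ that it hears. Each $k\notin\mathcal K$ is included, with weight one, by one client of $\mathcal J$ that always hears it. The PS adds the messages and divides by $\sqrt M$. The resulting error is
$$T=M^{-1/2}\sum_{k\in\mathcal K}c_k\Big(1-\sum_{m\in\mathcal J}w_{mk}\Big)g_k,\qquad\text{with}\quad\langle Z,T\rangle=\|T\|^2=D_\infty.\tag{5}$$

The key fact is that no other scheme of moderate rate can predict this error.

**Lemma 4 (Unpredictable Error).** *Let Assumption 1 hold. Let $Y=(Y_m)_{m\in\mathcal J}$ come from any deterministic encoders of rate $R$, and let $\tau$ be the states of the links into $\mathcal J$. For every $d$,*
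$$\|\mathbb E[T\mid Y,\tau]\|^2\le\delta^2:=3\kappa N\Big(N+\frac1{\pi_0}\Big)^2\Big(\frac R{\sqrt M}\Big)^{1/2}.$$

*Proof.* See Appendix B. ∎

**Theorem 3 (Error Floor).** *Let Assumption 1 hold, let $\mathcal O=\emptyset$, and fix $\mathcal J$. Every scheme of rate $R$ has*
$$D\ge D_\infty-2\delta .$$
*Conversely, any distortion above $(\sqrt{D_\infty}+Ne^{-R})^2$ is achievable.*

*Proof.* It suffices to prove the lower bound for each value of $\omega$ and for the best estimate $\hat Z=\mathbb E[Z\mid Y,\tau]$. Since $\|\hat Z\|\le1$, Lemma 4 gives $|\langle\hat Z,T\rangle|\le\delta$. By (5),
$$\|Z-\hat Z\|^2\ge2\langle Z-\hat Z,T\rangle-\|T\|^2\ge D_\infty-2\delta.$$

In the linear scheme, each message divided by $\sqrt M$ has i.i.d. entries of variance at most one, given the links. It can be described at rate $R$ with error arbitrarily close to $e^{-2R}$ or less. The triangle inequality gives the upper bound. ∎

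**Remark 3 (Cost of Unknown Links).** For a common outage probability $p\in(0,1)$, with $q=1-p$,
$$D_\infty=\Big(1-\frac NM\Big)\frac p{p+Nq}.$$
We have $\delta=o(D_\infty)$ if $N$ is fixed and $R=o(\sqrt M)$. The same holds if $N\le\log M/(32\log(1/p))$ and $R\le M^{1/4}$.

If the clients knew all link states, each heard gradient could be assigned to exactly one of them, and the floor would be at most $p^N$. Not knowing the other links thus turns an exponential decay in $N$ into a decay of order $1/N$. For $p=0.1$ and $N=3$, the limiting floors are $1/28$ and $10^{-3}$.

### B. The Distortion–Rate Function

**Theorem 4 (Limiting Distortion–Rate Function).** *Let Assumption 1 hold, and let $p_{mk}=p\in(0,1)$ for all $m\ne k$. Fix $N$ and $R>0$, and let $f\ge0$ be arbitrary. As $M\to\infty$, the infimum of the distortion over all dimensions and all schemes of rate $R$ converges to the unique $D\in\big(\frac p{p+Nq},1\big)$ that satisfies*
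$$NR=\frac12\log\frac1D-\frac N2\log\Big(1-\frac pq\cdot\frac{1-D}{ND}\Big).\tag{6}$$
*The weighted sums of Section III-B attain this limit.*

*Proof.* See Appendix C. ∎

**Remark 4 (Interpretation).** The right side of (6) is the sum rate of the Gaussian CEO problem with $N$ agents, a unit-variance source and noise variance $p/q$ [13], [14]. Each client holds about $qM$ gradients and may process them in any way. In this regime, they are worth exactly one observation of the sum in independent Gaussian noise. This is true even for discrete gradients, such as signs.

## VI. Conclusion

This work gives converses for one-round CoGC that do not assume linear encoders. With a few offline clients and under the conditions of Theorem 1, the exact sum costs $\sum_kp_k$ gradients to first order. With a fixed number of uplinks and homogeneous outages, lossy aggregation has the Gaussian CEO trade-off in the limit of many clients.

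Several cases remain open. The constants in Theorem 2 do not match, and Theorem 1 leaves a factor of at most $e$ when many clients may be offline. Theorem 3 does not reach rates between $\sqrt M$ and $M$. The converses also do not cover $N\gg\log M$ when no client can be offline.

## Appendix A: Proof of Lemma 2

Treat each pair $(m,\mathcal S_m)$ as a separate encoder, and each choice of $\mathcal O$, $\mathcal J$ and the link states as a separate decoder. Let $U_m$ be $V_m$ plus Gaussian noise of variance $\nu$.

On average over the links, the differences $V_m-Z$ are orthogonal to each other and to $Z$. Their squared norms are at most $\sigma^2$, and $\|Z\|\le1$. Hence the sum of $n$ of the $U_m$, divided by $\beta+n$, estimates $Z$ with error at most $v_n=\beta/(\beta+n)$. It estimates any further $V_m$ with error at most $\sigma^2+v_n$.

Call the links *typical* if every entry of the conditional covariance matrix of $(V_m)_{m\in\mathcal J}$ is within $\xi=M^{-1/3}$ of its mean. Each entry is an average of $M$ independent terms in $[0,\alpha^{-2}]$. By Hoeffding's inequality, the links are typical except with probability $2M^2e^{-2\alpha^4M^{1/3}}=o(1/M)$.

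In the error of the above estimate of $V_m$, the coefficients of the $V$'s have absolute sum at most $2$. For typical links, that error is therefore at most $\sigma^2+v_n+4\xi$. The chain rule and the Gaussian maximum entropy bound give
$$I(V_{\mathcal I};U_{\mathcal I}\mid U_{\mathcal J\setminus\mathcal I})\le\sum_{n=N-|\mathcal I|}^{N-1}\Big(\frac12\log\frac{\beta+v_n}\nu+\frac{2\xi}\nu\Big).$$

The summands decrease with $n$, so the sum is at most $|\mathcal I|/N$ times the sum over $0\le n<N$. Since $\beta+v_n=\beta(\beta+n+1)/(\beta+n)$, the latter telescopes to the right side of (3). Thus (2) holds for all typical links. On the other links the PS outputs $0$, with error at most one. The distortion is at most $v_N+o(1/M)$. ∎

## Appendix B: Proof of Lemma 4

*Step 1: Remove the unheard gradients.* For $k\in\mathcal K$, the product
$$\prod_{m\in\mathcal J}(1-w_{mk})=\prod_{m\in\mathcal J}\frac{1-\tau_{mk}}{p_{mk}}$$
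vanishes unless no client of $\mathcal J$ hears $k$. In that case $\mathbb E[g_k\mid Y,\tau]=0$. Define
$$b_k=c_k\Big[\prod_{m}(1-w_{mk})-\Big(1-\sum_mw_{mk}\Big)\Big]=c_k\sum_{\substack{\mathcal I\subseteq\mathcal J\\|\mathcal I|\ge2}}\prod_{m\in\mathcal I}(-w_{mk}),\tag{7}$$
with $b_k=0$ for $k\notin\mathcal K$. Put $P=M^{-1/2}\sum_kb_kg_k$. Then
$$\mathbb E[T\mid Y,\tau]=-\mathbb E[P\mid Y,\tau].$$
Also $c_k(1-\sum_mw_{mk})=1-\sum_m\tau_{mk}c_k/p_{mk}$ has absolute value at most $N$. Hence $|b_k|\le B:=N+1/\pi_0$.

*Step 2: Replicate the encoders.* For each $m\in\mathcal J$, draw $K$ independent copies of its incoming links. Run its encoder on each copy with the same gradients. Let $\boldsymbol\tau$ denote all these links and $\mathbf Y$ the $KN$ messages.

A *team* $a\in[K]^{\mathcal J}$ chooses one copy of each client. Every team, together with the gradients, has the law of the original network. Let $b(a)\in\mathbb R^M$ be its vector (7).

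Put $\hat g_k=\mathbb E[g_k\mid\mathbf Y,\boldsymbol\tau]$ and $C_{kl}=\mathbb E[\hat g_k^\top\hat g_l\mid\boldsymbol\tau]/d$. Conditional expectation is a contraction, so $0\preceq C\preceq I$. By (1), applied for each value of $\boldsymbol\tau$,
$$\|C\|_F^2\le\operatorname{tr}C\le2\kappa^2KNR.$$

Let $Q$ be the average of $b(a)b(a)^\top$ over all teams. Conditioning on the whole pool can only increase the norm of a conditional expectation. Averaging over teams and using the Cauchy–Schwarz inequality gives
$$\|\mathbb E[P\mid Y,\tau]\|^2\le\frac1M\mathbb E\operatorname{tr}(QC)\le\frac1M\big(\mathbb E\|Q\|_F^2\big)^{1/2}\big(2\kappa^2KNR\big)^{1/2}.\tag{8}$$

*Step 3: Show that most teams are nearly orthogonal.* The quantity $\|Q\|_F^2$ is the average of $(b(a)^\top b(a'))^2$ over all pairs of teams.

Suppose that $a$ and $a'$ share at most one copy. Every monomial of $b_k(a)$ in (7) then contains a centered factor that is independent of its other factors and of $b_k(a')$. So $\mathbb E[b_k(a)b_k(a')]=0$. These products are independent over $k$, and therefore $\mathbb E(b(a)^\top b(a'))^2\le MB^4$.

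The remaining pairs form a fraction at most $N^2/(2K^2)$, and for them the square is at most $M^2B^4$. Choose $K=\lceil N\sqrt M\rceil\le2N\sqrt M$. Then $\mathbb E\|Q\|_F^2\le\frac32MB^4$, and (8) is at most
$$\sqrt6\,\kappa NB^2R^{1/2}M^{-1/4}\le\delta^2.\qquad∎$$

## Appendix C: Proof of Theorem 4

Write $\lambda=q/p$. The right side of (6) decreases continuously and strictly from $\infty$ to $0$ on $(1/(1+N\lambda),1]$. The solution is therefore unique.

*Achievability.* Apply Lemma 2 with fixed $\nu$ and $\sigma^2=1/\lambda$. For $D=\beta/(\beta+N)$, the first two terms of (3) equal the right side of (6). The third term vanishes as $M\to\infty$.

*Converse.* Take any sequence of schemes, with arbitrary dimensions $d=d(M)$. Set $\mathcal O=\emptyset$ and $\mathcal J=[N]$, and fix a value of $\omega$ whose distortion is no worse than the average. Replace the decoder by $\hat Z=\mathbb E[Z\mid Y,\tau]$, and let $D$ be its distortion. Pass to a subsequence along which $D\to D_0$. We may assume $D_0<1$.

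Fix an integer $K$ and a number $t>0$. Form a pool with $K$ independent copies of each client, as in Appendix B. Regard the first copies as the original network. For copy $i$ of client $m$, put
$$W_{m,i}=M^{-1/2}\sum_{k>N}w^{(i)}_{mk}g_k .$$
These vectors are orthogonal to each other and to $Z$, and $\|W_{m,i}\|^2\le\lambda$. Obtain $\tilde Z$ and $\tilde W_{m,i}$ by adding independent Gaussian noise of variance $t$ to every entry. Define
$$A_{m,i}=\mathbb E[W_{m,i}\mid\tilde Z,\mathbf Y,\boldsymbol\tau],\qquad\mu=\frac1N\sum_m\|A_{m,1}\|^2\le\lambda.$$
We show that a small distortion forces $\mu$ to be large, and that a large $\mu$ costs rate.

*Step 1: A small distortion forces a large $\mu$.* By (5), the vector $(1+N\lambda)T$ differs from $Z-\sum_mW_{m,1}$ by a vector of norm $\sqrt{N/M}$. Since $\langle\hat Z,Z\rangle=\|\hat Z\|^2=1-D$, Lemma 4 gives
$$\Big\langle\hat Z,\sum_mW_{m,1}\Big\rangle=1-D+o(1).$$

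Let $\Phi=\hat Z-(1-D)\tilde Z$. It has the same inner product with $\sum_mW_{m,1}$, and $\|\Phi\|^2\le D(1-D)+t$. It is also a function of $(\tilde Z,\mathbf Y,\boldsymbol\tau)$. The Cauchy–Schwarz inequality gives
$$(1-D+o(1))^2\le\big(D(1-D)+t\big)\Big\|\sum_mA_{m,1}\Big\|^2 .$$

The copies of different clients can be permuted independently without changing the joint law. For $m\ne m'$, the value $\langle A_{m,i},A_{m',i'}\rangle$ thus does not depend on $i$ or $i'$. Consequently,
$$\sum_{m\ne m'}\langle A_{m,1},A_{m',1}\rangle\le\Big\|\frac1K\sum_{m,i}A_{m,i}\Big\|^2\le\Big\|\frac1K\sum_{m,i}W_{m,i}\Big\|^2\le\frac{N\lambda}K.$$
Combining the last two displays yields
$$\liminf_{M\to\infty}\mu\ge\frac{(1-D_0)^2}{N\big(D_0(1-D_0)+t\big)}-\frac\lambda K.\tag{9}$$

*Step 2: The entropies approach their Gaussian values.* Given $\boldsymbol\tau$, the $d$ coordinates of $(Z,(W_{m,i}))$ are i.i.d., and their law does not depend on the scheme. Realize the links for all $M$ from one infinite i.i.d. sequence. The coefficients $w^{(i)}_{mk}$ are bounded. By the strong law and Lindeberg's theorem, the conditional law of one coordinate converges almost surely to $\mathcal N(0,\operatorname{diag}(1,\lambda,\dots,\lambda))$.

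For independent Gaussian noise $G$, we have $h(V+G)=I(V;V+G)+h(G)$. Lower semicontinuity and Fatou's lemma therefore give the Gaussian values as asymptotic lower bounds on $h(\tilde Z)/d$ and on $h(\tilde Z,\tilde{\mathbf W}\mid\boldsymbol\tau)/d$. Moreover, $h(\tilde Z)$ is at most its Gaussian value. Uniformly in $d$, it follows that
$$\frac{h(\tilde Z)}d=\frac12\log\big(2\pi e(1+t)\big)-o(1),\qquad\frac{h(\tilde{\mathbf W}\mid\tilde Z,\boldsymbol\tau)}d\ge\frac{KN}2\log\big(2\pi e(\lambda+t)\big)-o(1).\tag{10}$$

*Step 3: A large $\mu$ costs rate.* We have
$$dNR\ge H(Y\mid\tau)=I(\tilde Z;Y\mid\tau)+H(Y\mid\tilde Z,\tau).$$
Since $\|\tilde Z-\hat Z\|^2=D+t$, (10) and the maximum entropy bound give
$$\frac1dI(\tilde Z;Y\mid\tau)\ge\frac12\log\frac{1+t}{D+t}-o(1).$$

The pool splits into $K$ teams, each distributed as the original network. Also, the $A_{m,i}$ estimate the $\tilde W_{m,i}$ with average error at most $\lambda-\mu+t$. Hence
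$$KH(Y\mid\tilde Z,\tau)\ge H(\mathbf Y\mid\tilde Z,\boldsymbol\tau)\ge I(\tilde{\mathbf W};\mathbf Y\mid\tilde Z,\boldsymbol\tau)\ge d\Big(\frac{KN}2\log\frac{\lambda+t}{\lambda-\mu+t}-o(1)\Big).$$
Together, these bounds give
$$NR\ge\frac12\log\frac{1+t}{D+t}+\frac N2\log\frac{\lambda+t}{\lambda-\mu+t}-o(1).\tag{11}$$

*Step 4: Take limits.* Insert (9) into (11). Let $M\to\infty$, then $K\to\infty$, and then $t\to0$. Since $R$ is finite, we obtain $D_0>1/(1+N\lambda)$ and
$$NR\ge\frac12\log\frac1{D_0}-\frac N2\log\Big(1-\frac{1-D_0}{N\lambda D_0}\Big).$$
Thus $D_0$ is at least the solution of (6). ∎
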